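# Power-law tail of collective interspike intervals in globally coupled excitable elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collective interspike intervals of $N$ noisy active rotators are studied. Following Ohta and Sasa, an interval is the time in which the phase of the order parameter first gains $2\pi$. For every $N\ge3$, every noise intensity $T>0$, and every initial configuration with nonzero order parameter, we prove that an interval exceeds a large time $t$ with probability of exact order $t^{-\alpha}$. The exponent is $\alpha=1+(2/\pi)\arctan(\Omega/\Gamma)<2$, where $\Omega$ and $\Gamma$ are explicit integrals of the stationary state. Thus the second moment is infinite. The same bounds hold for the average of $M$ consecutive intervals, uniformly in $M$. For unit coupling and frequency, sufficiently weak noise, and forcing up to slightly beyond the saddle-node value, $2-\alpha$ is exponentially small in $N/T$. For unit coupling and frequency without forcing, the limit of $\alpha$ as $N\to\infty$ is calculated.

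---

A population of noisy excitable elements can fire far more regularly than any of its members. This regularity is usually measured by the variance of the collective interspike interval, or by the diffusion constant of the collective phase. Both measures presuppose that the collective phase behaves like the phase of a single noisy oscillator.

Ohta and Sasa [1] studied these quantities near the saddle-node bifurcation of the active rotator model [2]. They reduced the model to one equation for the collective phase. At distance $\epsilon$ from the bifurcation, they obtained a mean interval of order $\epsilon^{-1/2}$ and a variance of order $\epsilon^{-5/2}/N$. For rotators without forcing, phase diffusion on time scales of order $N$ has been proved [3]. However, the order parameter of a finite population occasionally comes close to zero, where its phase turns arbitrarily fast. The reduction discards these events, and numerical studies of coherence are restricted to regimes in which they are not observed [4].

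In this Letter, we ask what these events do to the interspike interval. We find that they produce a power-law tail, and we determine its exponent.

Fast winding near a zero is a classical subject. It leads to Cauchy laws for planar Brownian motion [5], and for Brownian particles around a submanifold of codimension two, where the Cauchy parameter is proportional to the area of the submanifold [6]. Rotation rates of obliquely reflected planar Brownian motion are studied in Ref. [7], and chiral defects are known to give nonuniversal winding laws [8]. The closest first-passage result that we know is the $1/\log t$ tail for planar Brownian motion [9, Prop. 2.7]. By a time change, it gives a $1/t$ tail for an Ornstein–Uhlenbeck process without rotation. That argument uses the independence of the radial motion and the angular Brownian motion, together with reflection symmetry. Neither is available for interacting rotators that carry a current.

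## Model:

The phases $\phi=(\phi_1,\dots,\phi_N)$ evolve on the torus according to

$$
d\phi_j=b_j\,dt+\sqrt{2T}\,dB_j,\qquad b_j=\omega-h\sin\phi_j-\frac KN\sum_k\sin(\phi_j-\phi_k), \tag{1}
$$

where the $B_j$ are independent Brownian motions. We always assume $N\ge3$ and $T>0$. The generator is $\mathcal L=T\Delta+b\cdot\nabla$.

We use the standard properties of an elliptic diffusion on a torus. For $t\ge1$, its transition density is bounded above and below by positive constants. The density converges uniformly and exponentially fast to a smooth stationary density $\rho>0$. The stationary current $\mathbf j=\rho b-T\nabla\rho$ is divergence free.

The order parameter, its phase, and its zero set are

$$
Z=\frac1N\sum_je^{i\phi_j},\qquad \theta=\arg Z,\qquad \Sigma=\{Z=0\}.
$$

We shall see that a trajectory starting outside $\Sigma$ never hits $\Sigma$. Hence $\theta(t)$ can be followed continuously on the real line.

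## Preliminary:

Let $\tau_\ell$ be the first time at which $\theta(t)-\theta(0)=\ell$. The interspike interval of Ref. [1] and the average of $M$ consecutive intervals are

$$
\hat I=\tau_{2\pi},\qquad \hat J_M=\tau_{2\pi M}/M .
$$

With $\mathcal H$ denoting $(N-2)$-dimensional area, we define

$$
\Omega=\int\mathbf j\cdot\nabla\theta\,d\phi,\qquad \Gamma=2\pi T\int_\Sigma\rho\,d\mathcal H,\qquad \alpha=1+\frac2\pi\arctan\frac\Omega\Gamma. \tag{2}
$$

The first integral converges absolutely and $0<\Gamma<\infty$, as shown below. Therefore $0<\alpha<2$.

**Theorem 1.** *Fix $N\ge3$, $T>0$, real $\omega,h,K$, and an initial configuration outside $\Sigma$. There are $c,C>0$ such that, for all $\ell\ge2\pi$ and $t\ge0$,*

$$
c\,(1+t/\ell)^{-\alpha}\le\mathbb P(\tau_\ell>t)\le C\,(1+t/\ell)^{-\alpha}. \tag{3}
$$

*If $\Omega>0$, then also $\mathbb E\hat J_M\to2\pi/\Omega$ as $M\to\infty$.*

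Thus the mean interval is finite exactly when $\Omega>0$. The fluctuation intensity $\chi=N\operatorname{Var}\hat I$ of Ref. [1] is never finite, whatever the initial distribution outside $\Sigma$. Moreover, $\mathbb P(\hat J_M>t)$ is comparable to $(1+t)^{-\alpha}$ uniformly in $M$. The average of many intervals therefore does not converge to a constant, although its expectation converges when $\Omega>0$.

The next two results locate $\alpha$ in the phase diagram. As in Ref. [1], we take $K=\omega=1$. The saddle-node line then starts from $(T,h)=(0,1)$, and the Hopf line from $(1/2,0)$.

**Theorem 2.** *Let $K=\omega=1$. There are $\epsilon_0,T_0,c,C>0$ such that, for all $N\ge3$, $0<T\le T_0$, and $0\le h\le1+\epsilon_0$,*

$$
e^{-CN/T}\le2-\alpha\le e^{-cN/T}.
$$

*In particular, $\hat I$ has finite mean and infinite variance in this region.*

**Theorem 3.** *Let $K=\omega=1$ and $h=0$. For every $T>0$,*

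$$
\lim_{N\to\infty}\alpha=2-\frac2\pi\arctan\big(\max\{T-\tfrac12,\,0\}\big).
$$

## Theory:

The picture behind Theorem 1 is as follows. On large scales, $-\log Z$ resembles a Brownian motion in a half-plane, reflected in the direction $\Gamma-i\Omega$. Stopping at $\tau_\ell$ cuts the half-plane to a quadrant, and $\operatorname{Im}w^\alpha$ is the harmonic function that fits both boundary conditions. We borrow the use of such functions from the theory of reflected Brownian motion in a wedge [10,11].

Three obstacles must be removed. The noise in $Z$ is not isotropic, $\Sigma$ is singular for even $N$, and the reflection direction exists only as a time average. Until Theorem 1 is proved, constants may depend on all the data fixed in its statement.

We first replace $Z$ by a function with the same winding and nearly isotropic noise. Set

$$
u=\frac1N\sum_je^{2i\phi_j},\qquad s=\sqrt{1-|u|^2+|Z|^2},\qquad W=(1+s)Z+u\bar Z .
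$$

Outside $\Sigma$ we have $\operatorname{Re}(W/Z)\ge s>0$. Hence

$$
|\arg(W/Z)|<\pi/2,\qquad |Z|^2\le s|Z|\le|W|\le4|Z|. \tag{4}
$$

Outside $\Sigma$, define

$$
y=1+\log\frac4{|W|}\ge1,\qquad A=-\mathcal L\log W,\qquad F=T\,\frac{\nabla W\cdot\nabla W}{W^2},
$$

where the dot product is complex bilinear.

**Lemma 1.** *The quantities $|A|$, $|F|$, $|\nabla\log W|$, and $|\nabla\theta|$ are at most $C/|W|$, and $1/|W|$ is integrable on the torus. The process started at $\phi\notin\Sigma$ never hits $\Sigma$, and for every $p\ge1$,*

$$
\Big\|\int_0^t\frac{dt'}{|W|}\Big\|_{L^p}\le C_p\,(y(\phi)+t). \tag{5}
$$

*Proof.* Since $1-|u|^2=N^{-1}\sum_j|e^{2i\phi_j}-u|^2$, the function $s$ is the norm of a smooth vector-valued map. Thus $|\nabla s|\le C$ and $|\nabla^2s|\le C/s$ outside $\Sigma_0=\{s=0\}$. As $|Z|\le s$, the second derivatives of $W$ are bounded there.

Write $\nabla W=V+O(|Z|)$ with $V=(1+s)\nabla Z+u\nabla\bar Z$. From $\nabla Z\cdot\nabla Z=-u/N$ and $|\nabla Z|^2=1/N$, we get

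$$
V\cdot V=-\frac{u|Z|^2}N,\qquad |V|^2=\frac{s^2+(1+2s)(1-|u|^2)}N .
$$

Together with (4), this gives

$$
|\nabla W\cdot\nabla W|\le C|W|,\qquad cs^2-C|W|\le|\nabla W|^2\le Cs^2 .
$$

The four pointwise bounds follow.

For odd $N$, the set $\Sigma_0$ is empty, and we put $r=1$. For even $N$, it consists of the circles on which half of the phases equal some $x$ and the others equal $x+\pi$. Let $r$ then be smooth and positive outside $\Sigma_0$, and equal to the distance from $\Sigma_0$ nearby.

On $\Sigma_0$, the differential of $(e^{2i\phi_j}-u)_j$ annihilates only the direction $(1,\dots,1)$. Hence $s$ is comparable to $r$, so that $|\nabla W|\le Cr$ and $|W|\le Cr^2$. Now

$$
\mathcal L|W|=|W|\big(T|\nabla y|^2-\operatorname{Re}A\big)=\frac{T|\nabla W|^2}{2|W|}+O(1)\ge\frac{cr^2}{|W|}-C,
$$

and therefore $\mathcal L(|W|/r^2)\ge c/|W|-C/r^2$. Near $\Sigma_0$ we have $\Delta\log r=(N-3)/r^2$ with $N\ge4$, so $\mathcal L\log r\ge c/r^2-C$. A suitable positive combination $G$ of $|W|/r^2$ and $\log r$ thus satisfies

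$$
\mathcal LG\ge1/|W|-C,\qquad |\nabla G|^2\le C/|W|,\qquad -Cy\le G\le C .
$$

For small $a>0$, it follows that

$$
\exp\Big(-aG(\phi(t))+\frac a2\int_0^t\frac{dt'}{|W|}-Ct\Big)
$$

is a positive local supermartingale until $\Sigma$ is hit. This proves (5) for the integral stopped at the hitting time.

If that time were finite, the continuous local martingale $y-\int\operatorname{Re}A\,dt$ would tend to $+\infty$. This has probability zero. Finally, (5) and the lower bound on the transition density show that $1/|W|$ is integrable. ∎

**Lemma 2.** *We have $0<\Gamma<\infty$ and $\langle A\rangle:=\int\rho A\,d\phi=\Gamma-i\Omega$.*

*Proof.* Put $D_\varepsilon=|W|^2+\varepsilon^2$. The Lipschitz fields $X_\varepsilon=-\bar W\nabla W/D_\varepsilon$ converge in $L^1$ to $X=-\nabla\log W$, and

$$
T\operatorname{div}X_\varepsilon+b\cdot X_\varepsilon=-\frac{\bar W\mathcal LW}{D_\varepsilon}+\frac{T\bar W^2\,\nabla W\cdot\nabla W}{D_\varepsilon^2}-\frac{T\varepsilon^2|\nabla W|^2}{D_\varepsilon^2}.
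$$

The first two terms are dominated by $C/|W|$, and their sum tends to $A$. Hence, as distributions,

$$
T\operatorname{div}X+b\cdot X=A-\sigma, \tag{6}
$$

where $\sigma$ is a finite positive measure on $\Sigma$.

On $\Sigma\setminus\Sigma_0$, we have $\nabla W\ne0$ and $\nabla W\cdot\nabla W=0$. There $|\nabla W|^2$ is twice the Jacobian of $W$. The coarea formula and $\int_{\mathbb C}\varepsilon^2(|z|^2+\varepsilon^2)^{-2}d^2z=\pi$ give $\sigma=2\pi T\mathcal H$ on this set. The set is nonempty, since it contains the equally spaced configuration.

The real part of (6) reads $\mathcal Ly=\operatorname{Re}A-\sigma$. Testing it with a cutoff at distance $\eta$ from $\Sigma_0$ gives

$$
\sigma(\Sigma_0)\le\int_{r<\eta}\big(|A|+C\eta^{-2}y\big)\,d\phi .
$$

This tends to zero, because $y\in L^4$ and the region has volume $O(\eta^3)$. Thus $\int\rho\,d\sigma=\Gamma\in(0,\infty)$.

Testing (6) with $\rho$ now yields

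$$
\langle A\rangle-\Gamma=\int\mathbf j\cdot\big(\nabla y-i\nabla\arg(W/Z)-i\nabla\theta\big)\,d\phi .
$$

The functions $y$ and $\arg(W/Z)$ are single valued and smooth outside a set of codimension two, with integrable gradients. They are therefore Sobolev functions on the torus. They contribute nothing, because $\operatorname{div}\mathbf j=0$. ∎

We next collect some estimates on time averages. Put $\tilde A=A-\langle A\rangle$ and $g(\phi)=\int_0^\infty\mathbb E_\phi\tilde A(\phi(t))\,dt$. For $t\ge1$, the integrand decays exponentially, uniformly in $\phi$. By (5), $|g|\le Cy$. For bounded stopping times $S$, the strong Markov property gives

$$
\mathbb E\int_0^S\tilde A\,dt=g(\phi(0))-\mathbb Eg(\phi(S)). \tag{7}
$$

Apply Itô's formula to $y$, stopped when it reaches $R$. By (7) and $\operatorname{Re}\langle A\rangle=\Gamma>0$, the mean time to reach $R$ is at most $CR$ from every point with $y\le R$. By the Markov property, the second moment of this time is at most $CR^2$.

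For $\ell\ge\pi$, follow $\arg W$ continuously and define

$$
w_t=y(\phi(t))+i\big[\ell-\arg W(\phi(t))+\arg W(\phi(0))\big].
$$

Let $\tau=\tau'_\ell$ be the first zero of $\operatorname{Im}w_t$. By (4), $\tau'_{\ell-\pi}\le\tau_\ell\le\tau'_{\ell+\pi}$ for $\ell\ge2\pi$. It therefore suffices to prove Theorem 1 for $\tau$, with $\ell\ge\pi$.

Until $\tau$, the process $w$ stays in $Q=\{\operatorname{Re}w\ge1,\ \operatorname{Im}w\ge0\}$. Let $S=S_R$ be the minimum of $\tau$ and the first time at which $|w|=R$. From every state in $Q$ with $|w|\le R$,

$$
\mathbb ES_R^2\le CR^2,\qquad \mathbb E\int_0^\tau\mathbf 1_{\{|w_t|\le a\}}\,dt\le C(a)\quad\text{for each }a>0. \tag{8}
$$

The first bound follows from $y\le|w|$. For the second, note that rotating all phases by $x$ multiplies $W$ by $e^{ix}$. By the support theorem and compactness, every state with $|w|\le a$ is thus absorbed within unit time with probability at least $c(a)>0$.

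Fix a compact set $\mathcal K=\{y\le y_*\}$ whose interior contains the initial configuration. The following estimates are uniform over starting points in $\mathcal K$, over $\ell\ge\pi$, and over $R>|w_0|$. Note that $|w_0|$ is comparable to $\ell$. Write

$$
\mathcal M_\beta=\mathbb E|w_S|^\beta,\qquad \mathcal N_\beta=\mathbb E\int_0^S|w_t|^{\beta-1}dt .
$$

**Lemma 3.** *For $0<\beta<2$ and all sufficiently small $\delta>0$,*

$$
\mathbb Ew_S^\beta=w_0^\beta+\beta|\langle A\rangle|\,e^{i\pi(\beta-\alpha)/2}\mathcal N_\beta+O\big(\ell^{\beta-\delta}+\mathcal M_{\beta-\delta}+\mathcal N_{\beta-\delta}\big). \tag{9}
$$

*Proof.* Let $0=t_0<t_1<\cdots$ be the integer times at which $\phi\in\mathcal K$. Put

$$
z_n=w_{t_n},\qquad U_n=\int_{t_n}^{t_{n+1}}\frac{dt}{|W|}\ge\frac{t_{n+1}-t_n}4,\qquad D_n=\sup_{t_n\le t\le t_{n+1}}|w_t-z_n| .
$$

Condition on the past at $t_n$. The block length has a uniform geometric tail, so (5) bounds every moment of $U_n$. Identity (7) extends to a whole block by truncation, since $g(\phi(k))$ is bounded in $L^2$ for integers $k\ge1$.

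The moments of $D_n$ of every order less than one are also bounded. Indeed, within a block, the real part of the local martingale $w_t-z_n-\int_{t_n}^tA\,dt'$ is bounded below by $-y_*-CU_n$. By optional stopping, its supremum exceeds $x$ with probability at most $C/x$. The quadratic variations of the real and imaginary parts differ by $2\int\operatorname{Re}F\,dt=O(U_n)$. The Burkholder–Davis–Gundy inequalities then transfer the moment bounds to the imaginary part. By Hölder's inequality, the conditional mean of $U_nD_n^q$ is bounded for every $0<q<1$.

Let $\kappa=\beta-1$, choose $q\in(|\kappa|,1)$, and let $0<\delta\le q-|\kappa|$. For $w,z\in Q$, separating the cases $|w-z|\le|z|/2$ and $|w-z|>|z|/2$ shows that

$$
|w^\kappa-z^\kappa|+\big||w|^\kappa-|z|^\kappa\big|+|w|^{\kappa-1}\le C(1+|w-z|^q)\,|z|^{\kappa-\delta}. \tag{10}
$$

Also $z_n^\kappa=i^\kappa|z_n|^\kappa+O(|z_n|^{\kappa-1})$ for $z_n\in Q$, since $\operatorname{Re}z_n\le y_*$.

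Because $w^\beta$ is holomorphic, Itô's formula gives

$$
\mathbb Ew_S^\beta-w_0^\beta=\beta\,\mathbb E\int_0^S\big(w^\kappa A+\kappa w^{\kappa-1}F\big)dt .
$$

Let $\nu$ be the first $n$ with $t_n\ge S$, and put $\mathcal E=\mathbb E\sum_{n<\nu}|z_n|^{\kappa-\delta}$. This is finite by (8). Applying (10) in each block, we obtain

$$
\frac{\mathbb Ew_S^\beta-w_0^\beta}\beta-i^\kappa\langle A\rangle\mathcal N_\beta=\mathbb E\sum_{n<\nu}z_n^\kappa\int_{t_n}^{t_{n+1}\wedge S}\tilde A\,dt+O(\mathcal E). \tag{11}
$$

Completing the last block changes the right-hand side by $O(\mathcal E')$, where $\mathcal E'=\mathbb E\big[|z_{\nu-1}|^\kappa U_{\nu-1}\big]$. By (7), each completed integral can be replaced by $g(\phi(t_n))-g(\phi(t_{n+1}))$. The function $g$ is bounded on $\mathcal K$. Summation by parts and (10) therefore bound (11) by $C(\ell^{\beta-\delta}+\mathcal E+\mathcal E')$.

To estimate $\mathcal E'$, call a block regular if $U_n\le|z_n|^{1-\delta}$ and $D_n\le|z_n|/2$. A regular last block contributes at most $C|w_S|^{\beta-\delta}$. For every block, the conditional mean of $U_n$ on the irregular event is at most $C|z_n|^{-\delta}$. Hence $\mathcal E'\le C(\mathcal M_{\beta-\delta}+\mathcal E)$.

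To estimate $\mathcal E$, choose $a\in(0,1)$ so that $|w_t-z_n|\le1/2$ throughout $[t_n,t_n+a]$ with conditional probability at least $1/2$. Restricting each term of $\mathcal E$ to this event loses at most a factor of two. If $t_n+a\le S$, the restricted term is at most $C\int_{t_n}^{t_n+a}|w|^{\kappa-\delta}dt$. Otherwise it is the last term, and it is at most $C|w_S|^{\beta-\delta}$. Thus $\mathcal E\le C(\mathcal N_{\beta-\delta}+\mathcal M_{\beta-\delta})$.

Finally, Lemma 2 and (2) give $i^\kappa\langle A\rangle=|\langle A\rangle|e^{i\pi(\beta-\alpha)/2}$. ∎

*Proof of Theorem 1.* We use (9) below, at, and above the exponent $\alpha$.

For $0<\beta<\alpha$, multiply (9) by $e^{ix}$ with $x=\pi(\alpha-\beta)/4$, and take imaginary parts. On $Q$ we have $\operatorname{Im}(e^{ix}w^\beta)\ge c|w|^\beta$, while the coefficient of $\mathcal N_\beta$ is negative. By the second bound in (8), for every $\eta>0$,

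$$
\mathcal M_{\beta-\delta}+\mathcal N_{\beta-\delta}\le\eta(\mathcal M_\beta+\mathcal N_\beta)+C_\eta .
$$

Absorbing this error, we find

$$
\mathcal M_\beta+\mathcal N_\beta\le C\ell^\beta\qquad(0<\beta<\alpha). \tag{12}
$$

For $\beta=\alpha$, the coefficient of $\mathcal N_\beta$ is real. Hence, for small $\delta$,

$$
\mathbb E\operatorname{Im}w_S^\alpha=\ell^\alpha\sin(\pi\alpha/2)+O(\ell^{\alpha-\delta}). \tag{13}
$$

Now fix $p$ with $\max(1,\alpha)<p<2$. Put $a=\pi(p-\alpha)/2\in(0,\pi)$ and $\Lambda=R^{p-\alpha}\ell^\alpha$. Using $|w|\le R$ and (12) in the error term of (9), we get

$$
\mathbb Ew_S^p=p|\langle A\rangle|e^{ia}\mathcal N_p+O\big(\ell^{-\delta}+(\ell/R)^{p-\alpha}\big)\Lambda . \tag{14}
$$

We first derive the upper bound. For large $C$, the function $\sin(a-px)+C\sin\alpha x$ is positive on $[0,\pi/2]$. Consequently,

$$
c|w_S|^p\le-\operatorname{Im}(e^{-ia}w_S^p)+CR^{p-\alpha}\operatorname{Im}w_S^\alpha .
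$$

By (13) and (14), $\mathcal M_p\le C\Lambda$. For $w^*=\sup_{t\le\tau}|w_t|$, this gives

$$
\mathbb P(w^*\ge R)\le C(\ell/R)^\alpha. \tag{15}
$$

Let $R_k=2^k|w_0|$. By (8), (15), and the strong Markov property,

$$
\|S_{R_{k+1}}-S_{R_k}\|_{L^2}\le CR_k(\ell/R_k)^{\alpha/2}.
$$

Since $\alpha<2$, summation over $k$ yields

$$
\mathbb ES_R^2\le CR^{2-\alpha}\ell^\alpha. \tag{16}
$$

For $t>|w_0|$, it follows that $\mathbb P(\tau>t)\le\mathbb P(w^*\ge t)+\mathbb P(S_t>t)\le C(\ell/t)^\alpha$. This proves the upper bound.

For the lower bound, let $\ell\ge\ell_0$ and $R\ge C_0\ell$, with $\ell_0$ and $C_0$ large. Either $w_S$ is real or $|w_S|=R$. Moreover, $\sin px\ge c\sin\alpha x$ on $[0,\pi/2]$. Hence $\operatorname{Im}w_S^p\ge cR^{p-\alpha}\operatorname{Im}w_S^\alpha$, and (13) and (14) imply $\mathcal N_p\ge c\Lambda$. On the other hand,

$$
\mathcal N_p\le(\mathbb ES^p)^{1/p}\big(\mathbb E(w^*\wedge R)^p\big)^{1-1/p},
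$$

and $\mathbb E(w^*\wedge R)^p\le C\Lambda$ by (15). Thus $\mathbb ES^p\ge c\Lambda$.

By the upper bound already proved, the event $S\le\eta R$ contributes at most $C\eta^{p-\alpha}\Lambda$ to $\mathbb ES^p$. For a small fixed $\eta$, we conclude that

$$
c\Lambda\le\mathbb E[S^p;\,S>\eta R]\le(\mathbb ES^2)^{p/2}\,\mathbb P(\tau>\eta R)^{1-p/2}.
$$

With (16), this becomes $\mathbb P(\tau>\eta R)\ge c(\ell/R)^\alpha$. Smaller times are covered by monotonicity.

If $\pi\le\ell<\ell_0$, then with probability bounded below the process closely follows a rigid backward rotation by $\ell_0$ during the first unit of time. It survives and ends in $\mathcal K$ with $\operatorname{Im}w\ge\ell_0$, so the preceding bound applies. This proves (3).

Finally, suppose $\Omega>0$, so that $\alpha>1$. For $\beta=1$, the imaginary part of (9) and the bound (12) give

$$
\mathbb E\operatorname{Im}w_S=\ell-\Omega\,\mathbb ES+O(\ell^{1-\delta}).
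$$

By (15), the left-hand side tends to zero as $R\to\infty$. Hence $\mathbb E\tau=\ell/\Omega+O(\ell^{1-\delta})$. ∎

We turn to Theorem 2, and assume $K=\omega=1$ and $0\le h\le1.1$. In its proof, constants and the required smallness of $T$ are independent of $N$ and $h$. Distances between configurations are measured by $\|x\|^2=N^{-1}\sum_jx_j^2$, while gradients and areas remain Euclidean. The drift $b$ is Lipschitz uniformly in $N$. All elements move in one common field:

$$
b_j=v(\phi_j),\qquad v(x)=1+\operatorname{Im}\big[(h+Z)e^{-ix}\big].
$$

In the spirit of Freidlin and Wentzell [12], we show that synchrony is cheap to reach and expensive to leave. The first step uses the Möbius structure of identical rotators, which underlies the reduction of Watanabe and Strogatz [13].

**Lemma 4.** *Given $\eta,\zeta\in(0,1)$, there is $t_*$ such that the following holds for small $T$ and every initial configuration. With probability at least $e^{-\eta N/T}$, the process spends a time at least $\eta/100$ of $[0,t_*]$ within distance $\zeta$ of the diagonal $\phi_1=\dots=\phi_N$. If $h\le1+\eta/100$, the diagonal may be replaced by its point $\phi_j\equiv-\pi/2$.*

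*Proof.* Define the cost of a path as $\int\|\dot\phi-b\|^2dt$. By linear interpolation over unit time, we can pass between two noiseless trajectories at initial distance $\xi$ at cost $O(\xi^2)$. Rounding the phases thus produces at most $m$ clusters at cost $O(m^{-2})$. Fix $m$ so that this cost is below $\eta/4$.

Consider $k\ge2$ distinct clusters with positions $x_l$ and weights $p_l\ge0$, where $\sum p_l=1$. Their noiseless flow has divergence $1+\sum_lv'(x_l)$. Since $v$ contains only a constant and a first harmonic,

$$
\frac d{dt}\log|e^{ix_l}-e^{ix_{l+1}}|=\frac{v'(x_l)+v'(x_{l+1})}2 .
$$

With cyclic indices, the flow therefore expands the measure $\prod_l dx_l/|e^{ix_l}-e^{ix_{l+1}}|$ by exactly $e^t$. This measure is finite on sets bounded away from collisions. Hence the forward images of any open ball come arbitrarily close to a collision.

We can thus merge two clusters at arbitrarily small cost, using two interpolations. Repeating this, we reach the diagonal at cost below $\eta/4$, even with the cost measured in the maximum norm. After a small initial adjustment, the same path works for nearby weights, positions, and $h$. By compactness of these data, the duration can be bounded in terms of $\eta$ alone.

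If $h\le1+\epsilon$ with $\epsilon=\eta/100$, an additional velocity $2\epsilon$ carries the single cluster to $-\pi/2$. This takes time at most $2\pi/\epsilon$ and costs at most $8\pi\epsilon$. In either case, we finally hold the cluster still for a time $\eta/100$. The total cost is below $\eta$.

Add the corresponding deterministic control to (1). For small $T$, the inequalities of Gronwall and Doob show that the controlled process stays within $\zeta$ of the path with probability at least $1/2$. By Girsanov's theorem, its relative entropy with respect to (1) is at most $\eta N/4T$. The entropy inequality gives this event a probability at least $\frac14e^{-\eta N/2T}$ under (1). ∎

**Lemma 5.** *For every small $d>0$, there are $c,\zeta>0$ and sets $\mathcal C\subset\{|Z|\ge1-3d\}$, containing the $\zeta$-neighborhood of the diagonal, such that for small $T$,*

$$
\mathbb P_\phi(\phi(t)\notin\mathcal C)\le e^{-cN/T}\qquad(\phi\in\mathcal C,\ \ 1/T\le t\le2/T).
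$$

*Proof.* Let $n=\lfloor dN\rfloor$ if $dN\ge8$, and $n=0$ otherwise. Let $\mathcal C$ consist of the configurations in which all but at most $n$ phases lie within $d$ of some point $\psi(0)$. The stated inclusions hold with $\zeta^2=d^3/8$.

Let $\dot\psi=v(\psi)$ and $\delta\phi_j=\phi_j-\psi$. Up to the first time $t^\dagger$ at which $|Z-e^{i\psi}|=10^{-3}$,

$$
\lambda:=-v'(\psi)-\frac12\frac d{dt}\sin\psi\ \ge\ 1+\Big(h-\frac12\Big)\cos\psi+\frac h4\sin2\psi-0.002\ >\ \frac19 . \tag{17}
$$

Call element $j$ noisy if $\sqrt{2T}B_j$ oscillates by more than $d'$ on some unit subinterval of $[0,2/T]$, where $d'$ is a small multiple of $d$. These events are independent, and each has probability at most $e^{-c/T}$. Since $\lfloor n/2\rfloor+1\ge dN/8$, a union bound over at most $2^N$ subsets shows that more than $n/2$ elements are noisy with probability at most $e^{-cN/T}$.

Regard the equation for $\delta\phi_j$ as linear, with the bounded coefficient $(v(\phi_j)-v(\psi))/\delta\phi_j$. While $|\delta\phi_j|\le4d$, (17) bounds its propagator from $t'$ to $t$ by $3e^{-(t-t')/10}$. Integrate the noise term by parts on unit intervals. If $j$ is not noisy and $|\delta\phi_j(t')|\le d$ modulo $2\pi$, we find

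$$
|\delta\phi_j(t)|\le3d\,e^{-(t-t')/10}+d/2\qquad(t'\le t\le t^\dagger\wedge2/T). \tag{18}
$$

If at most $n/2$ elements are noisy, this gives $|Z-e^{i\psi}|\le7d$, and hence $t^\dagger>2/T$. The right-hand side of (18) is below $d$ when $t-t'\ge20$.

It remains to bound the probability that $t^\dagger>2/T$ and more than $n/2$ elements stay farther than $d$ from $\psi$ throughout $[0,1/T-20]$. This is impossible if $n=0$. Otherwise, these elements include $k=\lfloor n/4\rfloor\ge dN/8$ disjoint pairs. Pairing indices in increasing order leaves at most $2^N$ choices, and we fix one.

For these elements, $\xi_j=\cot(\delta\phi_j/2)$ stays bounded and obeys

$$
d\xi_j=\Big[-v'(\psi)\xi_j-v''(\psi)+\frac T2\xi_j(1+\xi_j^2)\Big]dt-\sqrt{T/2}\,(1+\xi_j^2)\,dB_j .
$$

For a pair $(j,l)$, put $Y=e^{-(\sin\psi)/2}(\xi_j-\xi_l)$. Its drift is $\lambda'Y$ with $\lambda'\ge\lambda$, and its variance rate $\varsigma$ lies between $cT$ and $CT$. For a large constant $a$, the drift of $f=1/(aT+Y^2)$ is

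$$
f\,\big(-2\lambda'Y^2f-\varsigma f+4\varsigma Y^2f^2\big)\le-c'f .
$$

Different pairs are driven by different Brownian motions. Thus $e^{c'kt}\prod_{\rm pairs}f$ is a supermartingale, when stopped at $t^\dagger$ or when a chosen element comes within $d$ of $\psi$. Until then, $c\le f\le C/T$. The required probability is therefore at most

$$
2^N\big(CT^{-1}e^{-c'(1/T-20)}\big)^k\le e^{-cN/T}. \qquad\blacksquare
$$

**Lemma 6.** *For $T\le1$, we have $|\nabla\log\rho|\le C\sqrt N/T$. For every $R_1<1$, there is $c_1>0$ such that $\rho\le e^{-c_1N/T}$ on $\{|Z|\le R_1\}$ for small $T$.*

*Proof.* We use Bernstein's method. The function $f=T\log\rho$ solves

$$
T\Delta f+|\nabla f|^2-b\cdot\nabla f-T\operatorname{div}b=0 .
$$

Here $|b|+|\nabla\operatorname{div}b|\le C\sqrt N$ and $|\operatorname{div}b|\le CN$. Suppose that $P=\max|\nabla f|\ge\sqrt N$. At a maximum point, $(\nabla^2f)\nabla f=0$ and $|\nabla^2f|^2\le-\nabla f\cdot\nabla\Delta f$. Differentiating the equation along $\nabla f$ gives $T|\nabla^2f|^2\le CP^2$ there, so $|T\Delta f|\le C\sqrt NP$. The equation itself then gives $P\le C\sqrt N$.

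Choose $d$ with $1-3d>R_1$. By Lemmas 4 and 5, from every starting point we have $\phi(2/T)\in\mathcal C$ with probability at least $\frac12e^{-\eta N/T}$. In the stationary state, the probabilities of entering and leaving $\mathcal C$ over this time are equal. Hence

$$
\int_{\mathcal C^c}\rho\,d\phi\le2e^{-(c-\eta)N/T},
$$

and we take $\eta=c/2$.

If $|Z(\phi)|\le R_1$, a cube of small half-side $a$ centered at $\phi$ lies outside $\mathcal C$. The gradient bound gives $\rho(\phi)\le2(2a)^{-N}e^{(Ca-c/2)N/T}$. It suffices to choose first $a$ and then $T$ small. ∎

*Proof of Theorem 2.* We need the geometric bounds

$$
\int|\nabla\theta|\,d\phi\le N(2\pi)^N,\qquad c(2\pi)^N/N\le\mathcal H(\Sigma)\le N^2(2\pi)^N. \tag{19}
$$

For the first, note that $Z$ traverses a circle when one phase makes a full turn, so $\int|\partial_j\theta|\,d\phi_j\le2\pi$. For the upper bound on the area, the Cauchy–Binet formula bounds $\mathcal H(\Sigma)$ by the sum of the volumes of its coordinate projections, counted with multiplicity. Each projection forgets two phases and has multiplicity at most two almost everywhere. For the lower bound, one projection covers the set where $N-2$ unit vectors have a sum of modulus below 2. This set has relative volume at least $c/N$, by the local limit theorem (20) below.

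Lemma 6 gives $|\mathbf j|\le C\sqrt N\rho$ and $\max\rho/\min\rho\le e^{CN/T}$. With (19), it follows that $\Gamma\ge e^{-CN/T}|\Omega|$.

We now bound $\Omega$ from below. Since $\partial_j\theta=\cos(\phi_j-\theta)/(N|Z|)$, on $\{|Z|\ge3/4\}$ we have

$$
\mathcal L\theta=1-h\sin\theta+O\big(\sqrt{1-|Z|}+T\big),\qquad |\nabla\theta|^2\le2/N .
$$

Fix $3/4<R_0<R_1<1$ so that $\mathcal L\theta\ge3/4-h\sin\theta$ for $|Z|\ge R_0$ and small $T$. Let $c_1$ be given by Lemma 6. By (19), $\Gamma\le e^{-c_1N/2T}$.

Put $a(\theta)=\exp[-N(1+\sin\theta)/8T]$, and let $\bar a\in(0,1)$ be its mean over a period. The field $(a-\bar a)\nabla\theta$ is the gradient of a single-valued Sobolev function. Therefore

$$
\bar a\,\Omega=\int a\,\mathbf j\cdot\nabla\theta\,d\phi .
$$

Insert a smooth cutoff $0\le f(|Z|)\le1$ that vanishes below $R_0$ and equals one above $R_1$, and integrate by parts. By Lemma 6 and (19), the terms containing $1-f$ or $\nabla f$ total at most $e^{-c_1N/2T}$ in absolute value. Since $T|a'||\nabla\theta|^2\le a/4$, the remaining term satisfies

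$$
\int\rho f\big(a\mathcal L\theta+Ta'|\nabla\theta|^2\big)d\phi\ge\int\rho fa\Big(\frac12-h\sin\theta\Big)d\phi .
$$

The region $\sin\theta>0$ contributes at least $-e^{-N/8T}$ to the last integral. Elsewhere its integrand is at least $\rho fa/2$.

Let $\eta=\min(c_1,1/4)/10$ and $\epsilon_0=\eta/100$. On a small fixed ball around $\phi_j\equiv-\pi/2$, we have $f=1$, $\sin\theta<0$, and $a\ge e^{-\eta N/T}$. For $h\le1+\epsilon_0$, Lemma 4 shows that this ball has stationary probability at least $\eta e^{-\eta N/T}/(100t_*)$. Hence $\Omega\ge e^{-3\eta N/T}$ for small $T$.

We have obtained $e^{-CN/T}\le\Gamma/\Omega\le e^{-c_1N/5T}$. The theorem follows from $2-\alpha=(2/\pi)\arctan(\Gamma/\Omega)$. ∎

*Proof of Theorem 3.* Let $\mathbb E_0$ denote the average over independent uniform phases. For $h=0$,

$$
\rho=\frac{e^{N|Z|^2/2T}}{(2\pi)^N\Xi_N},\qquad \Xi_N=\mathbb E_0\,e^{N|Z|^2/2T},\qquad \mathbf j=\rho\,(1,\dots,1).
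$$

Since $\sum_j\partial_j\theta=1$, we have $\Omega=1$. Also $\Gamma=2\pi T\,\mathcal H(\Sigma)/[(2\pi)^N\Xi_N]$.

Let $p_n$ be the planar density of a sum of $n$ independent uniform unit vectors. Its characteristic function is integrable for $n\ge5$. The local limit theorem for densities thus gives

$$
\sup_z\big|n\,p_n(z)-\pi^{-1}e^{-|z|^2/n}\big|\to0 . \tag{20}
$$

The Jacobian of $NZ$ is $(N/2)\sqrt{1-|u|^2}$. Divide $\mathcal H|_\Sigma$ by $(2\pi)^N$ times this Jacobian. For large $N$, solving $Z=0$ for the last two phases shows that the resulting measure has mass $p_N(0)$. It also shows that its $(\phi_1,\phi_2)$ marginal has density $p_{N-2}(-e^{i\phi_1}-e^{i\phi_2})$ with respect to the uniform law.

By (20), the normalized marginal tends to the uniform law. By exchangeability, the normalized mean of $|u|^2$ tends to zero. Therefore

$$
\frac{\mathcal H(\Sigma)}{(2\pi)^N}=\frac N2\,p_N(0)\,(1+o(1))\to\frac1{2\pi},
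$$

and $\Gamma=(1+o(1))\,T/\Xi_N$.

Under $\mathbb E_0$, the variable $N|Z|^2$ converges in law to a unit exponential variable. Expanding the powers gives $\mathbb E_0(N|Z|^2)^k\le k!$, so $e^{N|Z|^2/2T}$ is uniformly integrable for $T>1/2$. In that case $\Xi_N\to T/(T-\frac12)$. For $T\le1/2$, Fatou's lemma gives $\Xi_N\to\infty$. Thus $\Gamma\to\max\{T-\frac12,0\}$, and (2) completes the proof. ∎

## Concluding remarks:

We have expressed the tail exponent of the collective interspike interval through two stationary quantities: the current around the zero set of the order parameter, and the density on that set. The proof of Theorem 1 used no property of $b$ other than smoothness. It therefore applies unchanged to nonidentical elements and to arbitrary networks, provided that the elements receive independent noises of equal intensity.

The exponents $1/2$ and $5/2$ of Ref. [1] were derived for a one-phase equation, which has no zero set, and our results do not affect that calculation. In the full model, however, the exponent $5/2$ cannot describe the untruncated variance at any $N\ge3$. We expect it to describe the bulk of the distribution when $N\to\infty$ is taken before the moments. We have not proved this.

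There is also no conflict with the simulations of Ref. [1]. At weak noise, Lemma 6 shows that configurations with a small order parameter are exponentially rare, and a finite time step limits the winding that they can produce. We have not estimated $T_0$, so Theorem 2 is not claimed at the particular value $T=0.05$ used there. Theorem 1 does hold at that value. The dependence of the constants in (3) on $N$, which determines the time at which the power law becomes visible, remains open.
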